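# The Cost of Local Normalization in Constrained Edit State Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained state machines (CSMs) were proposed by Boyer et al. as edit models that can use arbitrary features of the input string, like conditional random fields (CRFs), while keeping finitely many normalized edit matrices. We ask how closely such a machine can imitate a CRF.

Consider a linear-chain CRF whose weight matrices are positive, invertible and have no common positive eigenvector, which is the generic case. We show that every CSM loses a positive amount of log-likelihood per symbol against it on uniformly random inputs. This holds even if the constraints read the whole input and are not computable. Conversely, every edit CRF with mixing transfer matrices can be approximated using regular constraints, with a loss that is doubly exponentially small in a power of the number of numerical parameters. The automata computing the constraints are not counted in this number.

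For generic linear-chain CRFs the bounds match. With $d$ states and constraints having $2^r$ outcomes, where $d$ is large and $r\ge d^4$, the optimal loss per symbol is $\exp(-r^{\Theta(d)})$.

## 1 Introduction

A learned edit similarity is usually derived from a probabilistic model of the operations that turn a string $X$ into a string $Y$ [13, 14]. There are two ways to normalize such a model. A stochastic transducer is normalized locally, so each state carries a matrix of probabilities that a specialist can read. A conditional random field [6, 11, 12] multiplies arbitrary weights and normalizes once, over all edit scripts.

Boyer, Gandrillon, Habrard, Pellerin and Sebban [4] introduced constrained state machines to combine the advantages of both. A CSM has finitely many edit matrices, and its transitions are selected by finite-valued tests, called constraints, on the entire input. They proved that CSMs are more expressive than pair-HMMs. They did not prove a comparison with the CRFs to which their model is offered as an alternative.

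Earlier comparisons of local and global normalization concern the *label bias* of models that cannot see far enough ahead [11]. Smith and Johnson [16] proved that such models are weaker than CRFs. Andor et al. [1] extended the separation to any bounded lookahead, which is the kind of context used in the edit models of [5]. If a local model sees the whole input and may use arbitrarily many local distributions, the chain rule shows that it can represent anything [1, 7].

Neither argument applies to a CSM. It sees the whole input but has only finitely many local distributions. It can nevertheless produce infinitely many conditional probabilities by mixing hidden states, and it can shift its output against its input by insertions and deletions.

We determine what this finite supply of distributions costs.

- **No CSM reproduces a generic CRF.** A positive linear-chain CRF with invertible matrices can be imitated with zero loss per symbol, on uniform inputs, if and only if its matrices have a common positive eigenvector. In that case it was already locally normalized, up to a bounded factor. Otherwise the two output distributions become almost disjoint on long inputs, whatever the constraints.
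- **The loss can be made extremely small.** For every mixing edit CRF, $(\log\log n)^{O(1)}$ numerical parameters suffice to approximate the whole distribution of edit scripts on all inputs of length $n$. The constraints are regular, although the automata computing them are large.
- **The rate is tight.** For generic linear-chain CRFs, $d$ large and $r\ge d^4$, the best loss with $d$ states and $r$-bit constraints is $\exp(-r^{\Theta(d)})$. Non-regular constraints can therefore improve only the constant in the exponent. For comparison, letting a constraint announce each transition matrix rounded to $r$ bits guarantees only an error exponentially small in $r$.

Our construction borrows hierarchical checkpointing [2, 3, 8], the embedding of signed linear systems in stochastic ones [9, 17], and sampling from binary digits [10]. The lower bound uses the classical contraction property of positive matrices [15].

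Section 2 fixes the notation. Section 3 builds the approximating machines, and Section 4 proves the lower bound. Section 5 combines the two.

## 2 Definitions and Notations

Inputs $X=x_1\cdots x_n$ are strings over a finite alphabet $\Sigma$, outputs are strings over a finite alphabet $\Gamma$, and $\lambda$ is the empty symbol. The edit operations are substitutions $(b|a)$, deletions $(\lambda|a)$ and insertions $(b|\lambda)$. An edit script is a sequence of operations. We write $\mathbf 1$ for the all-ones column vector.

**Definition 1** *A constraint of arity $A$ is any function $c(X,t)\in\{1,\dots,A\}$ of an input $X$ and a position $0\le t\le |X|$. It is regular if a finite automaton computes it from $X$ with position $t$ marked.*

**Definition 2** *A CSM $\mathcal A$ has a finite set of states and an initial distribution $\pi$. Each state $q$ has a constraint $c_q$, a transition distribution $T(\cdot|q,v)$ for each outcome $v$ of $c_q$, and a nonnegative edit matrix $\delta_q$ satisfying*
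$$\sum_{b\in\Gamma\cup\{\lambda\}}\delta_q(b|a)+\sum_{b\in\Gamma}\delta_q(b|\lambda)=1\qquad(a\in\Sigma).$$
*Its arity is the largest arity of its constraints. Its size is the maximum of its arity and its number of states.*

A machine of size $s$ has $O(s^3)$ numerical parameters. The description of its constraints is not counted.

A *configuration* $(\tau,q)$ consists of the number $\tau$ of letters consumed and the state $q$. From this configuration the machine uses $\delta_q$ to draw either an insertion or an operation on $x_{\tau+1}$. If $\tau=n$, it stops unless it draws an insertion. It then changes state according to $T(\cdot|q,c_q(X,\tau'))$, where $\tau'$ is the new position. A run begins by drawing a state from $\pi$ and making one transition at position $0$. We write $p_{\mathcal A}(\cdot|X)$ for the resulting distribution of scripts or of outputs. Failure to terminate counts as an additional outcome.

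This is the model of [4] with two boundary conventions: an explicit stopping rule, and a first transition that amounts to deleting a left end marker. Our lower bound uses only the probabilities of output prefixes and allows any first state, so it also holds without these conventions.

We use the version of edit CRFs that models the output given the input.

**Definition 3** *An edit CRF $\mathcal F$ is a finite graph with state set $I$ and start state $i_0$, whose edges carry an edit operation and a nonnegative weight. Let $H_\lambda$ be the matrix of total insertion weights, assumed to have spectral radius below $1$. Let $H_a$ be the matrix of total weights of the operations consuming $a$. Given $X$, each path from $i_0$ that consumes $X$ has probability proportional to the product of its weights. This defines $p_{\mathcal F}(\cdot|X)$ on scripts and on outputs. The transfer matrices and final vector are*
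$$M_a=(\mathrm{Id}-H_\lambda)^{-1}H_a,\qquad f=(\mathrm{Id}-H_\lambda)^{-1}\mathbf 1.$$
*The CRF is mixing if, for some $h\ge1$, every product of $h$ transfer matrices is entrywise positive.*

**Definition 4** *A chain CRF is the special case with $I=\Gamma$, substitutions only, positive matrices $M_a$, and*
$$p_{\mathcal F}(y_1\cdots y_n|X)\ \propto\ \prod_{t=1}^n M_{x_t}(y_{t-1},y_t),\qquad y_0=i_0.$$
*It is non-degenerate if the $M_a$ are invertible and have no common positive right eigenvector.*

When $|\Sigma|,|\Gamma|\ge2$, almost every choice of weights is non-degenerate. An example is
$$M_0=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad M_1=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

**Definition 5** *The loss of $\mathcal A$ against $\mathcal F$ is*
$$\mathcal L(\mathcal F,\mathcal A)=\limsup_{n\to\infty}\frac1n\,\mathbb E_X\,\mathrm{KL}\big(p_{\mathcal F}(\cdot|X)\,\|\,p_{\mathcal A}(\cdot|X)\big),$$
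*where $X$ is uniform in $\Sigma^n$ and the distributions are on outputs.*

Thus the loss is the excess log-perplexity per input symbol. We also use total variation distance $\mathrm{TV}$ and the affinity $\mathrm{Aff}(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. They satisfy the standard inequalities
$$\mathrm{KL}\ge-2\log\mathrm{Aff},\qquad 1-\mathrm{Aff}\le\mathrm{TV}\le\sqrt{1-\mathrm{Aff}^2}.\tag{1}$$

Throughout, $c$, $C$ and the constants in asymptotic notation are positive and depend only on $\mathcal F$. Unnumbered constants may change from line to line.

## 3 Approximating a CRF by a CSM

### 3.1 General Framework

**Theorem 1** *Let $\mathcal F$ be a mixing edit CRF. Let $B\ge2$ and $D\ge1$ be integers, and put $k=B^D$. There is a CSM $\mathcal A$ with regular constraints, $O(D)$ states and arity $2^{O(DB+D^3\log B)}$ with the following property. For every $X$, the two models allow the same scripts $e$, and for these scripts*
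$$\left|\log\frac{p_{\mathcal A}(e|X)}{p_{\mathcal F}(e|X)}\right|\le C\left(\frac1k+|X|\,2^{-k}\right).\tag{2}$$
*For $B=2$, the same distributions are also defined by a CSM with regular constraints and size $O(D^6)$.*

The proof occupies this section. The difficulty is that the transition probabilities of a CRF are computed from right to left, whereas the machine runs from left to right. The constraints will announce only their leading digits. The remaining digits will be stored in the *distribution* of the hidden state and recomputed from checkpoints.

The *skeleton* of a path of $\mathcal F$ is the sequence $i_1,\dots,i_n$ of states reached just after each input letter is consumed. Its probability is proportional to $f(i_n)\prod_tM_{x_t}(i_{t-1},i_t)$.

A *controller* is a Markov chain on $I\times\mathcal V$, with $\mathcal V$ finite, whose transition matrices $K_1,\dots,K_n$ depend on $X$. It starts from $i_0$ and a fixed distribution on $\mathcal V$. We require that $K_t$ allow a move from $i$ to $j$ only if $M_{x_t}(i,j)>0$.

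**Lemma 1** *Suppose that each row of $K_t$ is selected from a fixed list by its own regular constraint of arity at most $A$. Then a CSM with regular constraints, $O(|\mathcal V|)$ states and arity $O(A)$ draws a skeleton from the controller, and a script from $\mathcal F$ conditioned on this skeleton.*

**Proof.** Cut a path after each consumed letter. Given the skeleton, the pieces are independent. Within piece $t$, from state $i$, an insertion edge of weight $w$ leading to $i'$ has probability $wM_{x_t}(i',i_t)/M_{x_t}(i,i_t)$. An edge of weight $w$ that consumes $x_t$ and leads to $i_t$ has probability $w/M_{x_t}(i,i_t)$. In the final piece, an insertion edge has probability $wf(i')/f(i)$ and stopping has probability $1/f(i)$.

A state of the CSM records the controller state, the letter $x_t$ and the current edge, and it performs the operation of this edge. We add start states, states for the final piece, and a stopping state. At the start and after each consumed letter, the constraint reports either the end of the input, or the next letter and the required row of the controller. All other transitions are fixed. □

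### 3.2 Rounding the Backward Vectors

Put $N=|I|$. Let $\zeta$ be the largest power of two not exceeding $1/(C_0k)$, where $C_0$ is a sufficiently large constant, and let
$$\eta=\zeta^{2D+5}=2^{-J}.$$
Since $B(D+1)\le2k$, the number $B(D+1)\zeta$ is as small as we wish.

Let $\mathbb G$ be the set of products of distinct factors $1+2^{-j}$ with $1\le j\le J$, including the empty product. Every $y\in[1,2)$ has some $g\in\mathbb G$ with $g\le y<g(1+\eta)$. To find it, divide successively by each factor whenever the quotient remains at least $1$. After step $j$ the quotient is below $1+2^{-j}$.

Any positive number can therefore be rounded down, with relative error at most $\eta2^{-k}$, to the form
$$\beta(1+\rho),\qquad\beta\in2^{\mathbb Z}\mathbb G,\quad\rho\in[0,\eta)\cap\eta2^{-k}\mathbb Z.$$

Let $b_n$ be the coordinatewise rounding of $f$. Let $b_{t-1}$ be the rounding of $2^{e_t}M_{x_t}b_t$, where the integer $e_t$ puts the largest coordinate in $[1,2)$. Write $b_t(i)=\beta_t(i)(1+\rho_t(i))$.

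Mixing implies that no $M_a$ has a zero row, so the $b_t$ are positive. Each rounding changes a coordinate by a factor of at most $2$, and products of $h$ transfer matrices are positive. Hence all coordinates of all $b_t$ lie between two positive constants, and the $e_t$ are bounded. These bounds do not depend on $C_0$. In particular, the $b_t$ take finitely many values, and a finite automaton computes them from right to left.

Define
$$S_t=2^{e_t}\,\mathrm{diag}(\beta_{t-1})^{-1}M_{x_t}\,\mathrm{diag}(\beta_t).$$
Its nonzero entries lie between two positive constants. Multiplying its rows by suitable factors in $[1-\eta2^{-k},1]$ gives a matrix $\hat S_t$ with
$$\mathbf 1+\rho_{t-1}=\hat S_t(\mathbf 1+\rho_t).\tag{3}$$
Consequently
$$\hat p(i_1,\dots,i_n)=\frac{1+\rho_n(i_n)}{1+\rho_0(i_0)}\prod_{t=1}^n\hat S_t(i_{t-1},i_t)\tag{4}$$
is a probability distribution. The factors $\beta_t$ telescope, so $\hat p$ agrees with the skeleton distribution of $\mathcal F$ up to a factor $\exp(O((n+1)2^{-k}))$.

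Outside $1\le t\le n$ we put $S_t=\hat S_t=\mathrm{Id}$, and we extend $\beta_t$ and $\rho_t$ by their end values.

### 3.3 Computing the Residuals from Left to Right

A *register* is a vector of $\mathbb R^N$, with the maximum norm. We use $4(D+1)$ registers. The norm of a tuple of registers is the sum of their norms.

**Lemma 2** *There are tuples $z_t,g_t,\hat g_t$ and linear maps $E_t,\hat E_t,U_t^-,U_t^+$ with the following properties.*

1. *$z_t=\hat E_tz_{t-1}+\hat g_t$, $\ U_t^-z_{t-1}=\rho_{t-1}$ and $U_t^+z_{t-1}=\rho_t$.*
2. *$\|E_t\|,\|\hat E_t\|\le1-3\zeta$, while $z_t,g_t,\hat g_t,U_t^\pm$ have norm at most $\zeta^2$.*
3. *$\|E_t-\hat E_t\|$ and $\|g_t-\hat g_t\|$ are at most $\zeta^22^{-k}$.*
4. *$(S_t,E_t,g_t,U_t^\pm)$ is selected by a regular constraint of arity $2^{O(DB+D^3\log B)}$.*

**Proof.** For $0\le j<B$, put $\hat R=\hat S_{s-j+1}\cdots\hat S_s$. By (3),
$$\rho_{s-j}=\hat R\rho_s+(\hat R\mathbf 1-\mathbf 1).\tag{5}$$
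Let $R$ be the corresponding product without hats. Both matrices are nonnegative, their row sums are within $3\eta$ of $1$, and $\|R-\hat R\|\le3B\eta2^{-k}$.

*The schedule.* For $0\le l\le D$, a block of level $l$ is an interval $\{a,\dots,a+B^l-1\}$ with $a\in B^l\mathbb Z$. It owns a register at the times
$$a-3B^l<t\le a+B^l.$$
Four registers per level suffice, used cyclically. During its first $B^l$ steps the block computes $\rho_{a+B^l-1}$. It holds this value from time $a-2B^l$ onward.

A block of level $D$ starts from $0$ and performs $k$ steps $x\mapsto(x+\eta v)/2$. The vectors $v\in\{0,1\}^N$ are the binary digits of the required residual divided by $\eta$, with the least significant first.

A block of level $l<D$ lies in a parent block of level $l+1$. Their last elements differ by $jB^l$ for some $0\le j<B$. The child applies $B^l$ successive maps (5), the first of them to the content of its parent. This content is ready at time $a-3B^l$, because $3B^l\le2B^{l+1}$.

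At time $t-1$, two registers of level $0$ hold $\rho_{t-1}$ and $\rho_t$. Every content has norm at most $\eta$.

*The scaling.* For $1\le j\le4k$, round $2(1-5\zeta)^j\in[1,2)$ down to $\gamma_j\in\mathbb G$ as above. Then $1\le\gamma_j<2$ and $\gamma_{j+1}/\gamma_j\le1-4\zeta$. Let $z_t$ store each content $x$ of level $l$ and age $j$ as $\zeta^{-2(l+1)}\gamma_jx$.

The schedule now defines $\hat E_t$, $\hat g_t$ and $U_t^\pm$, and gives property 1. Define $E_t$ and $g_t$ by using $R$ instead of $\hat R$ in (5).

A register contributes to its own next value with gain at most $(1-4\zeta)(1+3\eta)$. It contributes to at most one child, with gain at most $2\zeta^2(1+3\eta)$. The sum is at most $1-3\zeta$. The maps $U_t^\pm$ have norm at most $\zeta^2$. The norms of $z_t$, $g_t$ and $\hat g_t$ are
$$O\big(D\zeta^{-2(D+1)}\eta\big)=O(D\zeta^3).$$
The differences in property 3 are $O(DB\zeta^32^{-k})$. This proves properties 2 and 3 when $C_0$ is large.

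*The constraint.* The data in property 4 are determined by $t\bmod4k$, by $S_t$, by one digit vector and by $D$ products $R$. Each product is determined by fewer than $B$ letters, a sum of exponents $e_s$, and two vectors $\beta_s$. This takes $O(B+J)$ bits, and $J=O(D^2\log B)$. All these data are functions of $t\bmod4k$ and of the letters and vectors $b_s$ within distance $5k$ of $t$. The constraint is therefore regular. □

### 3.4 Building the Transition Probabilities

Let $\mathcal V$ be the set of tuples with one register in $\{-1,1\}^N$ and all others zero. Put $V=|\mathcal V|=4(D+1)2^N$. For $\mu\ge\|z\|$ we define weights $\omega_v(\mu,z)$ such that
$$\sum_{v\in\mathcal V}\omega_v(\mu,z)\,(1,v)=(\mu,z),\qquad\omega_v(\mu,z)\ge\frac{\mu-\|z\|}{V}.\tag{6}$$

For each register $x$ of $z$, give a sign vector half the length of the set of $\theta\in[-\|x\|,\|x\|]$ for which it equals $\mathrm{sign}(x-\theta\mathbf 1)$. These weights have total $\|x\|$, and the weighted sum of the sign vectors is $x$. Then add $(\mu-\|z\|)/V$ to every weight. This proves (6), since the elements of $\mathcal V$ sum to zero. Each $\omega_v$ is Lipschitz with an absolute constant, and piecewise linear with coefficients in $V^{-1}\mathbb Z$.

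**Proof of the first part of Theorem 1.** For a controller state $(i,v)$ at step $t$, let $j^*$ be the first index with $S_t(i,j^*)>0$. Put $\sigma=1-(U_t^-v)(i)$ and
$$\mu_j=S_t(i,j)\big(\sigma+(U_t^+v)(j)\big)\quad(j\ne j^*),\qquad\mu_{j^*}=1-\sum_{j\ne j^*}\mu_j,$$
$$z'_j=S_t(i,j)(E_tv+\sigma g_t),\qquad K_t\big((i,v),(j,v')\big)=\omega_{v'}(\mu_j,z'_j).\tag{7}$$

The rows of $S_t$ sum to $1+O(\eta)$ and its nonzero entries are bounded below. Thus $\mu_j=S_t(i,j)(1+O(\zeta^2))$ for every $j$, including $j^*$. Lemma 2 then gives $\mu_j-\|z'_j\|\ge\zeta S_t(i,j)$. It follows that $K_t$ is stochastic. Its entries vanish when $S_t(i,j)=0$, and are at least $c\zeta/V\ge c\zeta^2$ otherwise. Our controller uses these matrices and starts from the uniform distribution on $\mathcal V$.

To analyse it, define $\hat K_t$ by the same formulas with $\hat S_t,\hat E_t,\hat g_t$. The same estimates hold. Start this second chain from the distribution $\omega(1+\rho_0(i_0),z_0)/(1+\rho_0(i_0))$. Let $m_t(v)$ be the probability that it produces $i_1,\dots,i_t$ and is then at $(i_t,v)$. We claim that
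$$\sum_vm_t(v)\,(1,v)=\frac{\prod_{s=1}^t\hat S_s(i_{s-1},i_s)}{1+\rho_0(i_0)}\,\big(1+\rho_t(i_t),\,z_t\big).\tag{8}$$

This holds at $t=0$ by (6). For the induction, note that $(\mu_j,z'_j)$ is a linear function of $(1,v)$. Apply this linear function to $(1+\rho_{t-1}(i),z_{t-1})$. The value of $\sigma$ is then $1$, and the result is $\hat S_t(i,j)(1+\rho_t(j),z_t)$. For $j=j^*$ this uses (3). Together with (6), this proves (8).

The second chain therefore has exactly the skeleton distribution (4). Its initial distribution is uniform up to a factor $\exp(O(V\zeta^2))=\exp(O(1/k))$. By Lemma 2, the entries of $K_t$ and $\hat K_t$ differ by $O(\zeta^22^{-k})$, so their nonzero entries have ratio $\exp(O(2^{-k}))$.

Multiplying along trajectories and summing over the hidden components gives (2) for skeletons. Lemma 1 gives it for scripts, with the required number of states and arity. □

### 3.5 Reducing the Number of Parameters

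**Lemma 3** *Fix real numbers $\xi_1,\dots,\xi_h$ and an integer $b\ge1$. Consider probability vectors in $\mathbb R^m$ whose nonzero entries are at least $2^{-b}$ and have the form $\sum_in_i\xi_i$, with integers $|n_i|<2^b$. There are $O(mhb+m\log(mhb))$ fixed mixture weights $\pi_l$ and a fixed list of $O(m^2hb)$ probability vectors such that every such vector equals $\sum_l\pi_lu_l$, with each $u_l$ in the list.*

**Proof.** Let $\alpha$ be the largest power of two not exceeding $2^{-b}/(4mhb)$, and put $\kappa=\alpha2^{-b}$. Write $\xi_i=\xi_i'+\tau_i$ with $\xi_i'\in\kappa\mathbb Z$ and $|\tau_i|\le\kappa$. Given a vector $p$, choose $y_0$ with $p_{y_0}>0$.

Each triple $(y,i,j)$ with $y\le m$, $i\le h$ and $0\le j<b$ supplies one component of weight $2\alpha$. If $y\ne y_0$ and $p_y>0$, this component places mass $\alpha+\epsilon2^j\tau_i$ on $y$ and the rest on $y_0$. Here $\epsilon\in\{0,\pm1\}$ is the signed $j$-th binary digit of the coefficient of $\xi_i$ in $p_y$. Otherwise it places all its mass on $y_0$.

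These components lie in the support of $p$ and have total mass below $2^{-b}$. Subtracting them leaves a nonnegative vector. Its entries away from $y_0$ lie in $\kappa\mathbb Z$. Its total is independent of $p$ and lies in $\kappa\mathbb Z$, so its entry at $y_0$ does too.

When $T$ units $\kappa$ remain, remove $\lceil T/m\rceil$ units from a largest entry, as a point mass. The amounts removed are independent of $p$, and the process ends after $O(m\log(1/\kappa))$ steps. □

**Proof of the second part of Theorem 1.** For $B=2$, each product $R$ has at most one factor. By (7), each entry of $K_t$ is then a polynomial of degree at most two in the entries of the $M_a$.

Each coefficient is an integer combination of products of the following numbers: $1/V$, a power of two with exponent $O(J)$ in absolute value, and boundedly many elements of $\mathbb G$ or their inverses. A common denominator is a fixed power of $V\prod_{j\le J}2^j(2^j+1)$. This denominator and the numerators are at most $2^{O(J^2)}=2^{O(D^4)}$ in absolute value.

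Lemma 3 therefore applies to all rows of all $K_t$, with $m=O(D)$, $h=O(1)$ and $b=O(D^4)$. Add to the controller an index $l$, drawn afresh with probabilities $\pi_l$ at the start and at every step. In state $(i,v,l)$, the constraint names the vector $u_l$ for the required row. This is a function of the old constraint, so it is regular. The skeleton distribution is unchanged, and both the number of states and the arity are $O(D^6)$. □

## 4 Expressiveness of CSMs vs CRFs

**Theorem 2** *Let $\mathcal F$ be a non-degenerate chain CRF. There is a constant $C$ with the following property. Let $d\ge2$ and $r\ge1$ be integers, and put $n_0=\exp((dr)^{Cd})$. Every CSM $\mathcal A$ with at most $d$ states and arbitrary constraints of arity at most $2^r$ satisfies*
$$\mathbb E_X\,\mathrm{Aff}\big(p_{\mathcal F}(\cdot|X),p_{\mathcal A}(\cdot|X)\big)\le e^{-n/n_0}\qquad(n\ge n_0),$$
*where $X$ is uniform in $\Sigma^n$ and the distributions are on outputs. In particular, $\mathcal L(\mathcal F,\mathcal A)\ge2/n_0$.*

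We first treat machines that emit one letter per step. For these, each time scale on which the future of the input matters requires one more dimension. We then reduce machines with insertions and deletions to this case. The auxiliary notation of Section 3 is no longer used.

### 4.1 Backward Messages

Vector norms are now $\ell^1$ norms. For a nonnegative nonzero vector $x$, write $[x]=x/\|x\|$. For a word $u$, let $M_u$ be the product of its matrices, and call $b(u)=[M_u\mathbf 1]$ its *message*. Let $P_{u,i}$ be the CRF distribution on input $u$ with $y_0=i$, and put $P_u=P_{u,i_0}$.

For nonempty $u$, all entries of $M_u$ are within a constant factor of one another. By Birkhoff's contraction theorem [15], there is $0<\theta<1$ such that
$$\|[M_ux]-[M_ux']\|\le C\theta^{|u|}\tag{9}$$
for all nonnegative nonzero $x,x'$. Under $P_{u,i}$, the output is a Markov chain with transition matrices
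$$\Pi_t(i',j)\ \propto\ M_{u_t}(i',j)\,b(u_{t+1}u_{t+2}\cdots)(j).\tag{10}$$
Their entries are bounded below by a positive constant.

Non-degeneracy has two consequences. First, two of the matrices have different Perron vectors. Taking high powers of the corresponding letters in (9), we get words $v_0,v_1$ of a common length $h$ with
$$\|[M_{v_0}x]-[M_{v_1}x']\|\ge c\quad\text{for all }x,x'.\tag{11}$$
Second, for probability vectors $x,x'$,
$$\|[M_ax]-[M_ax']\|\ge c\|x-x'\|.\tag{12}$$
Indeed, $x$ is recovered by normalizing $M_a^{-1}[M_ax]$, a vector whose norm is bounded below.

**Lemma 4** *There is an integer $c_0$ such that, for integers $j\ge1$ and $k\ge c_0j$, any set of diameter at most $e^{-c_0j}$ contains $b(u)$ for at most a fraction $e^{-j}$ of the words $u\in\Sigma^k$.*

**Proof.** Reveal $u$ in pieces of length $h$. After $i$ pieces, (11) and (12) show that continuing with $v_0$ and continuing with $v_1$ lead to messages at distance at least $c^{hi+1}$. If $c_0$ is large, this exceeds the given diameter for all $i<j|\Sigma|^h$. At each of these stages, one of the two continuations must miss the set. The fraction is thus at most $(1-|\Sigma|^{-h})^{j|\Sigma|^h}\le e^{-j}$. □

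### 4.2 One Dimension per Time Scale

A *layer* is a family $(K_y)_{y\in\Gamma}$ of nonnegative matrices whose sum has row sums at most $1$. A *sampler* is a sequence of $W$ layers of compatible dimensions. It has $m$ initial states if its first layer has $m$ rows. For a sub-probability row vector $\nu\in\mathbb R^m$, put
$$\mu_\nu(y_1\cdots y_t)=\nu K_{1,y_1}\cdots K_{t,y_t}\mathbf 1.$$
The sampler *$\varepsilon$-simulates* $u$ if there are $\nu$ and $i$ such that, for every $t\le W$, this measure on $\Gamma^t$ is within $\ell^1$ distance $\varepsilon$ of the law of the first $t$ letters under $P_{u,i}$.

**Proposition 1** *The following holds for every sufficiently large integer constant $C_1$. Let $m\ge1$ and $\Lambda\ge C_1$ be integers, and put*
$$w_l=(C_1\Lambda)^l,\qquad W=w_{m+1},\qquad\varepsilon=e^{-3W}.$$
*For $0\le l\le m$, let $\mathcal K_l$ be a set of at most $e^{\Lambda w_l}$ sequences of $w_l$ layers. Call a sampler admissible if it has $m$ initial states and its first $w_l$ layers belong to $\mathcal K_l$ for every $l\le m$. Then, for $k\ge W$, at most $1/100$ of the words of $\Sigma^k$ are $\varepsilon$-simulated by an admissible sampler.*

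**Proof.** Suppose otherwise, and fix a sampler, a vector $\nu$ and a letter $i$ for each simulated word.

*Choosing the words.* At scale $l$, put two simulated words in the same class if they have the same $i$, the same first $w_l$ letters and the same first $w_l$ layers. There are at most $e^{2\Lambda w_l}$ classes.

By Lemma 4, the classes whose messages have diameter at most $e^{-3c_0\Lambda w_l}$ cover at most a fraction $e^{-\Lambda w_l}$ of $\Sigma^k$. These fractions sum to less than $1/100$. Hence some simulated word $u$ has, at every scale $l\le m$, a classmate $u^{(l)}$ with
$$\|b(u^{(l)})-b(u)\|\ge\tfrac12e^{-3c_0\Lambda w_l}.\tag{13}$$
Let $\nu^{(l)}$ be the initial vector of this classmate. We run all these vectors through the sampler of $u$.

*A linear identity satisfied by the CRF.* Write $M_t=M_{u_t}$ and set $y_0=i$. Using the measure $\mu_\nu$ on $\Gamma^t$, define matrices
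$$\Phi_t(\nu)(j,i')=\frac{\mu_\nu\{y_{t-1}=i',\ y_t=j\}}{M_t(i',j)},\qquad\Delta_t(\nu)=M_{t+1}\Phi_{t+1}(\nu)-\Phi_t(\nu)M_t.$$
They are linear in $\nu$, with entries bounded by a constant.

For the exact CRF law on a word with matrices $M_1,\dots,M_k$, the corresponding matrix is
$$\Phi_t=\frac{(M_{t+1}\cdots M_k\mathbf 1)(\mathbf e_i^{\top}M_1\cdots M_{t-1})}{\mathbf e_i^{\top}M_1\cdots M_k\mathbf 1},$$
where $\mathbf e_i$ is the $i$-th unit vector. For this law every $\Delta_t$ vanishes. Since $u^{(l)}$ and $u$ share their first $w_l$ letters and layers, we get, with $b'=b(u^{(l)})$,
$$\|\Delta_t(\nu^{(l)})\|\le C\varepsilon\quad(1\le t<w_l),\qquad M_1\Phi_1(\nu^{(l)})=\frac{b'\mathbf e_i^{\top}}{b'(i)}+O(\varepsilon).\tag{14}$$

*The identity fails at the next scale.* Put $w=w_{l+1}$, $A=M_1\cdots M_w$ and $b=b(u)$. Evaluating at $\nu^{(l)}$ and telescoping gives
$$A\Phi_wM_w-M_1\Phi_1A=\sum_{t=1}^{w-1}M_1\cdots M_t\,\Delta_t\,M_{t+1}\cdots M_w.$$
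Apply this to $\mathbf 1$ and divide by $\|A\mathbf 1\|$. By (9), the first term is a multiple of $b$, up to $O(\theta^w)$. By (9) and (14), the second is $(b(i)/b'(i))b'$, up to $O(\theta^w+\varepsilon)$. The right side is $O(\sum_t\|\Delta_t\|)$, because the entries of each product of the $M_t$ are comparable to one another.

Both $b$ and $b'$ are probability vectors, and $b(i)/b'(i)\ge c$. It follows that
$$\|b'-b\|\le C\Big(\varepsilon+\theta^w+\sum_{t<w}\|\Delta_t(\nu^{(l)})\|\Big).$$
By (13), the left side is at least $\frac12e^{-3c_0w/C_1}$. If $C_1$ is large, some entry of some $\Delta_t(\nu^{(l)})$ with $t<w_{l+1}$ therefore has absolute value at least $e^{-w_{l+1}}$. Regard this entry as a linear form $\varphi_l$ on $\mathbb R^m$.

*The contradiction.* Consider the matrix $(\varphi_l(\nu^{(l')}))_{0\le l,l'\le m}$. The product of its diagonal entries has absolute value at least $e^{-2W}$. By (14), its entries with $l'>l$ are at most $C\varepsilon$ in absolute value.

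Every other term of its determinant contains such an entry. Together these terms have absolute value at most
$$(m+1)!\,C^{m+1}e^{-3W}<e^{-2W}.$$
The matrix thus has rank $m+1$. This is impossible, because all $\nu^{(l')}$ lie in $\mathbb R^m$. □

### 4.3 Recognizing a Position from the Output

**Lemma 5** *There is a constant $C_2$ such that, for large $L$ and $\ell=\lceil C_2\log L\rceil$, at least $99\%$ of the words $Z\in\Sigma^L$ have the following property. There are pairwise disjoint sets $\mathcal U_0,\dots,\mathcal U_{L-\ell}\subseteq\Gamma^\ell$ with*
$$P_Z(y_{t+1}\cdots y_{t+\ell}\in\mathcal U_t\mid y_t=i)\ge1-1/L\qquad\text{for all }t,i.$$

**Proof.** Fix a letter $a$ and put $h'=h+1$. If $av_0$ starts at position $s$ and $av_1$ starts at position $s'$, then (10) and (11) give $\|\Pi_s-\Pi_{s'}\|\ge c$.

Fix $t<t'$ and put $g=t'-t$. Let $g'$ be the least multiple of $g$ that is at least $h'$. For $s=t+1,t+1+h',\dots$ with $s+2h'\le t+\ell$, consider the event that $av_0$ starts at $s$ and $av_1$ starts at $s+g'$. It has probability $|\Sigma|^{-2h'}$. When it occurs, the triangle inequality gives some $s'\in[s,s+h')$ with $\|\Pi_{s'}-\Pi_{s'+g}\|\ge c/h'$.

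Each event shares letters with at most four others, so we can select a fifth of them that use disjoint letters. By Chernoff's bound, with probability at least $1-e^{-c\ell}$, there are at least $c\ell$ indices $j\le\ell$ with $\|\Pi_{t+j}-\Pi_{t'+j}\|\ge c$. For large $C_2$, this holds simultaneously for all pairs $t,t'$ with probability at least $0.99$.

Let $P^{(t)}$ be the law of $y_{t+1}\cdots y_{t+\ell}$ given $y_t=i_0$. Then
$$\mathrm{Aff}(P^{(t)},P^{(t')})=\mathbf e_{i_0}^{\top}A_1\cdots A_\ell\mathbf 1,$$
where $A_j$ is the entrywise geometric mean of $\Pi_{t+j}$ and $\Pi_{t'+j}$. These matrices have row sums at most $1$ and entries bounded below. At each index $j\ge2$ found above, one row of $A_j$ has sum bounded away from $1$. Hence so does every row of $A_{j-1}A_j$. The affinity is therefore at most $e^{-c\ell}$.

Let $\mathcal U_t$ be the set of words that are strictly more likely under $P^{(t)}$ than under every other $P^{(t')}$. Its complement has $P^{(t)}$-probability at most $Le^{-c\ell}$. Replacing $i_0$ by $i$ costs a constant factor, and a large $C_2$ completes the proof. □

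### 4.4 Handling Insertions and Deletions

Fix $\mathcal A$ as in Theorem 2. A *program* is a finite sequence of positions together with a starting state. Each position is labelled by an outcome of every constraint, and by the next input letter or an end mark. The labels are arbitrary.

The machine runs on a program in the obvious way. An operation that would move past the last position halts the run without further output. We write $Q(y)$ for the probability that the output begins with $y$.

**Proposition 2** *There is an integer $L$, with $e^{d}\le L\le\exp((dr)^{Cd})$, such that at least $3/4$ of the words $Z\in\Sigma^L$ satisfy*
$$\sum_{y\in\Gamma^L}\sqrt{P_Z(y)Q(y)}\le e^{-\sqrt L}$$
*for every program with at most $9L$ positions. Moreover, $L$ can be taken larger than any prescribed constant.*

**Proof.** Put $m=90d$ and $\Lambda=(dr)^{C_3}$, where $C_3$ is a large integer constant. Take $w_l$, $W$ and $\varepsilon$ from Proposition 1. Choose $k=O(W)$ with $\theta^{k-W}\le\varepsilon^2$, and put
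$$L=\lceil\varepsilon^{-10}\rceil,\qquad g_l=180\,d(m+1)w_l.$$
Then $L$ satisfies the stated bounds, and the length $\ell$ of Lemma 5 is $O(W)$.

*Samplers obtained from programs.* Take any program and disjoint sets of configurations $G'_0,\dots,G'_W$, each ordered by position and state. Suppose that
$$|G'_0|\le m,\qquad|G'_0|+\dots+|G'_{w_l}|\le g_l\quad(0\le l\le m).\tag{15}$$
These sets define a sampler. Its matrix $K_{j,y}$ gives the probability, starting in $G'_{j-1}$, of making zero or more deletions while staying in $G'_{j-1}$, then emitting $y$ and arriving at a given configuration of $G'_j$. We pad the first layer with zero rows so that it has $m$ rows.

The first $w_l$ layers are determined by a list of at most $g_l$ configurations. For each one we record:

- the index of its set and its state;
- the next input letter or end mark;
- the outcomes of its constraint at the current and next positions;
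- the place in the list, if any, of each of its $2d$ possible successors.

Let $\mathcal K_l$ be the set of all sequences of layers obtained in this way. Since $g_l=O(d^2w_l)$ and $\log g_l=O(d\log\Lambda)$,
$$\log|\mathcal K_l|\le Cg_l(r+d\log g_l)\le Cd^2(r+d^2\log\Lambda)w_l\le\Lambda w_l$$
for large $C_3$. These families depend only on the machine. Let $\mathcal E\subseteq\Sigma^k$ be the set of words that are $\varepsilon$-simulated by an admissible sampler. By Proposition 1, its density is at most $1/100$.

By Markov's inequality, at least $90\%$ of the words $Z$ have at most $L/10$ occurrences of words of $\mathcal E$. Thus at least $3/4$ of them have both this property and that of Lemma 5. Fix such a $Z$, and a program with at most $9L$ positions.

*Assigning configurations to output positions.* Let $G_t$ be the set of configurations from which the next $\ell$ output letters form a word of $\mathcal U_t$ with probability greater than $1/2$. The sets $G_t$ are disjoint, so $\sum_t|G_t|\le9dL$.

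Call $t\in[0,L-k-\ell]$ *good* if $u=Z_{t+1}\cdots Z_{t+k}$ is outside $\mathcal E$ and the sets $G_t,\dots,G_{t+W}$ satisfy (15). The first condition of (15) fails at most $L/10$ times. The second fails at most $L/(10(m+1))$ times for each $l$. Since $k+\ell\le L/10$, at least $L/2$ positions are good.

*The error at a good position.* Let $t$ be good, and condition on an output prefix $y\in\Gamma^t$ with $Q(y)>0$. We claim that the two conditional laws of the next $k+\ell$ letters are at total variation distance greater than $\varepsilon^2$. Producing too few letters counts as an additional outcome.

Suppose not. Say that the run *strays* if, for some $0\le j\le W$, it visits a configuration outside $G_{t+j}$ when it has emitted exactly $t+j$ letters. From the first such visit, the next $\ell$ letters fail the test $\mathcal U_{t+j}$ with probability at least $1/2$.

Under the conditional CRF law, the probability that any of these $W+1$ tests fails is at most $(W+1)/L\le\varepsilon^2$. Under the program it is therefore at most $2\varepsilon^2$. Hence the run strays with probability at most $4\varepsilon^2$.

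Let $\nu$ be the conditional law of the configuration just after the $t$-th letter, restricted to $G_t$. Started from $\nu$, the sampler defined by $G_t,\dots,G_{t+W}$ describes the runs that have not yet strayed. Its prefix measures are thus within $O(\varepsilon^2)$ of those of $P_Z(\cdot|y)$. On at most $W$ letters, (9) shows that the latter are within $O(\theta^{k-W})$ of those of $P_{u,y_t}$. The total error is $O(\varepsilon^2)\le\varepsilon$. So $u\in\mathcal E$, a contradiction, and the claim is proved.

*Accumulating the errors.* The quantity $\sum_{y\in\Gamma^t}\sqrt{P_Z(y)Q(y)}$, computed with prefix probabilities, does not increase with $t$. By the claim and (1), it is multiplied by at most $e^{-\varepsilon^4/2}$ over a window of length $k+\ell$ that starts at a good position. There are at least $L/(2(k+\ell))$ disjoint such windows. Finally,
$$\frac{\varepsilon^4L}{4(k+\ell)}\ge\sqrt L,$$
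because $\varepsilon^4\sqrt L\ge e^{3W}$ and $k+\ell=O(W)$. □

**Proof of Theorem 2.** Let $n\ge32L$ and $R=\lfloor n/L\rfloor$. Cut the first $RL$ letters of $X$ into words $Z^1,\dots,Z^R$ of length $L$. Call such a word *hard* if it satisfies the bound of Proposition 2. By Hoeffding's inequality, at least $R/2$ of them are hard, except with probability $e^{-R/8}$. Fix an input for which this holds.

By the Cauchy–Schwarz inequality, keeping only the first $RL$ output letters can only increase the affinity. Write these letters as blocks $y^1\cdots y^R$. By positivity, their CRF probability is at most $C^R\prod_jP_{Z^j}(y^j)$.

Decompose their CSM probability according to the first configuration and the configurations reached after each block. Input positions do not decrease, so the number of such sequences is at most
$$d^{R+1}\binom{n+R}{R}\le(9d^2L)^R.$$
For a fixed sequence, the probability factors over the blocks.

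Since $n\le2RL$, at most $R/4$ blocks consume more than $8L$ input letters. Hence at least $R/4$ of the blocks correspond to hard words and are produced by programs with at most $9L$ positions. Each of them contributes a factor at most $e^{-\sqrt L}$ to the affinity. Every other block contributes at most $1$. Subadditivity of the square root gives
$$\mathrm{Aff}\le\big(Cd^2L\,e^{-\sqrt L/4}\big)^R\le e^{-R}.$$

The expected affinity is thus at most $e^{-R/8}+e^{-R}\le e^{-n/(32L)}$. We choose the constant in $n_0$ so that $n_0\ge32L$. The bound on the loss follows from (1) and Jensen's inequality. □

## 5 The Optimal Loss

**Corollary 1** *Let $\mathcal F$ be a chain CRF with invertible matrices. Some CSM has zero loss against $\mathcal F$ if and only if the $M_a$ have a common positive right eigenvector.*

**Proof.** Necessity is Theorem 2. Conversely, suppose that $M_av=\kappa_av$ for all $a$, with $v>0$. The numbers $M_a(i,j)v(j)/(\kappa_av(i))$ are transition probabilities. They define a CSM whose state $j$ emits $j$ and whose constraints read the next letter. Its probability of $Y$ is proportional to $p_{\mathcal F}(Y|X)v(y_n)$, so it is within a constant factor of $p_{\mathcal F}(Y|X)$. □

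**Corollary 2** *Let $\mathcal F$ be a non-degenerate chain CRF, and let $d$, $s$ and $n$ be sufficiently large.*

1. *For $r\ge d^4$, the infimum of the loss over CSMs with at most $d$ states and arity at most $2^r$ is $\exp(-r^{\Theta(d)})$.*
2. *The infimum of the loss over CSMs of size at most $s$ lies between $\exp(-e^{Cs\log s})$ and $\exp(-e^{cs^{1/6}})$.*
3. *The least size of a CSM that is within total variation distance $1/2$ of $\mathcal F$ on every input of length $n$ lies between $c\log\log n/\log\log\log n$ and $C(\log\log n)^6$.*

*Each statement holds both for arbitrary and for regular constraints. The upper bounds hold for every mixing edit CRF.*

**Proof.** The lower bounds in 1 and 2 follow from Theorem 2, taking $d=s$ and $r=\lceil\log_2s\rceil$ for the latter. For 3, if $n\ge n_0$, then Theorem 2 and (1) give an input with $\mathrm{TV}\ge1-1/e>1/2$. A machine of size $s$ can therefore succeed only if $n<\exp(e^{Cs\log s})$.

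For the upper bounds, inequality (2) passes from scripts to outputs by summation, and gives a loss of at most $C2^{-k}$.

For 1, take $B=\lfloor\sqrt r\rfloor$ and $D=\lfloor cd\rfloor$ with $c$ small. The logarithm of the arity is $O(r^{3/4}\log r)\le r$, and $k=r^{\Omega(d)}$.

For 2, take $B=2$ and $D=\lfloor cs^{1/6}\rfloor$.

For 3, take $B=2$ and the least $D$ with $2^D\ge2\log_2n$. The right side of (2) is then $O(1/\log n)$. □

## 6 Conclusion

Access to the whole input does not remove the difference between local and global normalization when only finitely many local distributions are available. Against a generic chain CRF, every constrained edit state machine has a positive loss per symbol. This loss decreases very quickly with the number of states, because a hidden state distribution can carry digits that the constraints have no room to announce at each step. Regular constraints already attain the optimal rate $\exp(-r^{\Theta(d)})$ in the range we have determined.

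Three questions remain open. Our lower bound allows the CSM to insert and delete, but its target CRF only substitutes, and we have not classified CRFs with insertions, deletions or singular matrices. The exact power of $\log\log n$ in Corollary 2 is not determined. Finally, we count numerical parameters only, and the optimal rate may be different when the automata computing the constraints are counted too.
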